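# MANY DEPTHS FROM ONE TISSUE: RECOVERING $K$ OVERLAPPING SPATIAL COORDINATES FROM $K+1$ FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tissue can be organized along several curved axes at once, with each gene responding to more than one of them. The theory of spatial depth has treated a single axis. We study fields $z(s)=\sum_{k=1}^K m_k(d_k(s))$ on a planar section, where all depths $d_k$ and all profiles $m_k:\mathbb R\to\mathbb R^p$ are unknown functions. Although the section has only two dimensions, any number of depths can be recovered. For almost every smooth model, $K+1$ features determine the decomposition, while $K$ features leave the local axes arbitrary. Without genericity, the exact threshold is quadratic: the depths are determined when every profile locally spans more than $(2K-1)(K-1)$ dimensions, and can be ambiguous at equality. Under explicit nondegeneracy conditions, the decomposition is Lipschitz stable in both regimes. All $K$ depths are then estimable at the minimax rate for one depth with everything else known.

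## 1 INTRODUCTION

A depth coordinate turns a spatial expression map into one-dimensional profiles that can be read and compared. HodgeDepth (Anonymous, 2027) rests on the single-index model $z=m\circ d$. The Jacobian of such a field has rank one and reveals the contour normal, so the field determines its depth up to monotone relabeling. That paper names independent molecular programs as an obstacle to this representation. A laminar program, a regional gradient and a response to a lesion may all act on the same genes at the same locations.

With two programs, the leading singular vector of the Jacobian is in general normal to neither family of contours. With three, the vector $(d_1,d_2,d_3)$ is confined to a surface, so one depth can never be varied while the others stay fixed. Moreover, five continuous programs represent every continuous field on a square (Kolmogorov, 1957). We therefore ask: *does one section determine several overlapping depths, how many features are needed, and what does their separation cost statistically?*

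Our contributions are:

- **The minimal number of features.** A generic model with $p\ge K+1$ is identifiable among all sufficiently smooth competitors, including nongeneric ones. Critical points, branching contours and tangencies are allowed.
- **The exact worst-case threshold.** Against $L$ competing programs, the true axes are determined once each profile has local rank above $\binom{K+L-1}{2}$. An explicit example shows that this number cannot be lowered.
- **Stability and optimal estimation.** The error in every depth is bounded by a constant times the error in the total field. Separation therefore costs nothing in the minimax rate.

## 2 RELATED WORK

**Continuous spatial coordinates.** Belayer and GASTON learn one depth (Ma et al., 2022; Chitra et al., 2025a), and GASTON-Mix learns one per domain (Chitra et al., 2025b). Fitting several isodepths has been proposed in the Multi-GASTON software, and we do not claim the model as new. Theorem 4 of Anonymous (2027) gives identifiability for $K=1$.

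**Additive representations.** The closest identifiability theorem is that of Lachapelle et al. (2023) for additive decoders. For $K$ scalar latents it requires $p\ge2K$ and a latent support that is the closure of its interior. Smooth depths on a section cannot have such a support when $K\ge3$. Results for additive index models assume linear inner functions (Yuan, 2011). Results for shallow Kolmogorov–Arnold networks assume inner functions that are sums of univariate functions (arXiv:2612.09318; arXiv:2612.38050). Generic uniqueness is also known for sums from a given dictionary of manifolds (arXiv:2612.35140). Here the inner functions are unrestricted and the dictionary is unknown.

**Webs and superpositions.** A family of transverse foliations is a *web*. Bol (1932) bounded the number of additive relations on a smooth planar web, and Abel's theorem attains his bound. Theorem 2 turns these facts into an identifiability threshold. Lie and Wirtinger classified hypersurfaces that are sums of curves in two ways (Pereira & Pirio, 2015, Chapter 4), which essentially gives Theorem 1 for $K=2$. We use a formal version of their main tool, the converse of Abel's theorem in the style of Darboux and Griffiths (1976). For $K\ge3$, the new difficulty is that only a surface inside the hypersurface is observed. Our coefficient count adapts an idea from Hilbert's thirteenth problem (Hilbert, 1902). The smoothing effect of averaging along transverse contours appears in Vitushkin & Henkin (1967) and Breiman & Friedman (1985).

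## 3 OVERLAPPING SPATIAL DEPTHS

### 3.1 PROGRAMS AND THE DEPTH WEB

Let $\Omega\subset\mathbb R^2$ be bounded, open and connected, and let $K\ge2$. A *model* $\theta$ consists of depths $d_k:\Omega\to\mathbb R$ and profiles $m_k:\mathbb R\to\mathbb R^p$. Its *programs* and its *field* are

$$z_k=m_k\circ d_k,\qquad z=z_\theta=\sum_{k=1}^K z_k. \tag{1}$$

A *competitor* is a model $(\tilde d_l,\tilde m_l)_{l\le L}$ with the same field. A depth is *regular* if it is $C^1$ without critical points. Some results use the following geometric condition.

**Assumption 1** (Regular web)**.** The depths are regular, their level sets are connected, and their gradients are pairwise linearly independent at every point.

### 3.2 GENERICITY AND PROFILE RANK

A point $s$ is *generic* for a $C^\infty$ model if the positive-order Taylor coefficients of the $d_k$ at $s$ and of the $m_k$ at $d_k(s)$ are algebraically independent over $\mathbb Q$. The model is *generic* if such points are dense and the Jacobians $Dz_1,\dots,Dz_K$ are pairwise distinct everywhere. For $p\ge K+1$, a smooth Gaussian perturbation of any smooth model is almost surely generic, however small its variance (Lemma 5).

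The *local rank* $\operatorname{rk}m_k$ is the least dimension of an affine subspace containing $m_k(t)$ for almost every $t$ in some open subinterval of $d_k(\Omega)$.

### 3.3 SEPARATION AND RECOVERY ERROR

**Assumption 2** (Separated profiles)**.** The vectors $m_k'(d_k(s))$, $k\le K$, are linearly independent at every $s$. If a fixed vector lies in their span along an arc of a contour $\{d_k=t\}$, it is a multiple of $m_k'(t)$.

For $p\ge K+1$, both assumptions hold on small discs around every generic point (Lemma 5). The depths have *no concurvity* if $\sum_kf_k(d_k)=0$ with continuous $f_k$ forces each term to be constant (Buja et al., 1989). This is necessary for recovering profiles even when the depths are known.

Write $\|\cdot\|_E$ for the supremum norm on $E$. The recovery error is

$$\ell_E(\tilde\theta,\theta)=\min_\pi\max_k\Big\{\inf_\phi\|\phi(\tilde d_{\pi(k)})-d_k\|_E+\inf_{c\in\mathbb R^p}\|\tilde z_{\pi(k)}-z_k-c\|_E\Big\},$$

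where $\pi$ is a permutation and $\phi$ is strictly monotone. Up to one reversal per depth, every pair in $E$ with depth gap above $2\ell_E$ is correctly ordered. Let $\mathcal M_\beta(R)$ be the class of $K$-program models whose depths and profiles have Hölder $C^\beta$ norm at most $R$, with $\|\nabla d_k\|\ge1/R$.

## 4 FROM ONE MOLECULAR FIELD TO MANY DEPTHS

We give two identifiability theorems and a stability theorem covering both regimes. Appendix A contains the proofs.

### 4.1 Generic recovery from $K+1$ features

**Theorem 1** (Minimal number of features)**.** *For every $K\ge2$ there is a finite $r_K$ with the following property. If a model is generic and $p\ge K+1$, then every $C^{r_K}$ competitor with $L\le K$ has $L=K$ and, after a permutation,*

$$\tilde z_k=z_k+c_k\qquad(k\le K)$$

*for constant vectors $c_k$. If Assumption 1 holds and the competing depths are regular, then also $\tilde d_k=h_k\circ d_k$ for $C^1$ functions $h_k$ with $h_k'\neq0$.*

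*If $p\le K$, then near any generic point there are smooth competitors with any prescribed $K$ distinct normal axes at that point.*

Thus four features generically determine three curved depths. The field lies in the hypersurface of all sums $\sum_km_k(t_k)$. A competing hypersurface has only $O(r)$ parameters through order $r$, whereas containing the observed surface imposes on the order of $r^2$ conditions. The proof shows that the two hypersurfaces must therefore agree, and then recovers their generating curves.

### 4.2 The exact threshold without genericity

**Theorem 2** (Worst-case identifiability)**.** *Suppose Assumption 1 holds. Consider a competitor with $L\geq1$ regular depths. All profiles may be merely locally integrable, with the fields equal almost everywhere. If*

$$\operatorname{rk}m_k>\binom{K+L-1}{2}\qquad\text{for all }k, \tag{2}$$

*then at every point each $\nabla d_k$ is parallel to some $\nabla\tilde d_l$. Hence $L\ge K$. If $L=K$, then after a permutation $\tilde d_k=h_k\circ d_k$ for $C^1$ functions $h_k$ with $h_k'\ne0$.*

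*For every $K$ and $L$, there are an analytic model and an analytic competitor on a disc, with equality in (2) and all other hypotheses satisfied, that share no axis at any point.*

For $L=K=2,3,4$, the required ranks are $4$, $11$ and $22$. The case $L>K$ shows that an overparameterized exact fit still contains every true axis.

### 4.3 Stability and the minimax rate

**Theorem 3** (Lipschitz stability)**.** *Let a reference model with field $z$ satisfy Assumptions 1 and 2 and one of the following conditions:*

- *(G) It is generic, $p\ge K+1$, and $\beta>r_K$.*
- *(R) It is $C^2$, has no concurvity, has all local ranks above $\binom{2K-1}2$, and $\beta>1$.*

*For every $R$ and compact $E\subset\Omega$, there are a compact $E'\subset\Omega$ and constants $\epsilon_0,C>0$ such that*

$$\ell_E(\theta,\bar\theta)\le C\,\|z_\theta-z_{\bar\theta}\|_{E'} \tag{3}$$

*whenever $\theta,\bar\theta\in\mathcal M_\beta(R)$ have fields within $\epsilon_0$ of $z$ on $E'$.*

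Only the fields are assumed to be close. The bound loses no derivatives and applies to any fit in the class, however it was obtained.

Now observe $Y_i=z_\theta(s_i)+\varepsilon_i$ for $i\le N$, with independent uniform locations and independent $\mathcal N(0,\sigma^2I_p)$ noise. Put $\delta_N=(\log N/N)^{\beta/(2\beta+2)}$.

**Corollary 4** (All depths at the rate of one)**.** *In Theorem 3, suppose that $E$ has nonempty interior and the reference model lies in $\mathcal M_\beta(R/2)$. Let $\Theta=\{\theta\in\mathcal M_\beta(R):\|z_\theta-z\|_{E'}\le\epsilon_0/2\}$. There are $c,C'>0$ and an estimator $\hat\theta$ with*

$$\sup_{\theta\in\Theta}\Pr\nolimits_\theta\{\ell_E(\hat\theta,\theta)>C'\delta_N\}\to0 .$$

*For large $N$, every estimator satisfies $\sup_\Theta\Pr_\theta\{\ell_E\ge c\delta_N\}\ge1/2$. This lower bound holds for the depth term alone, even when all profiles and all but one depth are revealed.*

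## 5 DISCUSSION AND CONCLUSION

The number of recoverable depths is governed by molecular diversity and can far exceed the dimension of the section. A single program is visible in one Jacobian. Several programs are distinguished because each repeats its profile along its own family of contours.

The results have limits. The order $r_K$ and the stability constants come from compactness and are not explicit. The estimator is a constrained fit, with no polynomial-time guarantee. Piecewise linear profiles are not covered, and linear profiles are ambiguous because their depths can be mixed linearly. We report no experiments.

## REFERENCES

Anonymous. HodgeDepth: Spatial representation learning through global geometry. Submitted to ICLR, 2027.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

G. Bol. On $n$-webs of curves in a plane. *Bull. Amer. Math. Soc.*, 38, 1932.

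L. Breiman and J. Friedman. Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.*, 80, 1985.

A. Buja, T. Hastie, and R. Tibshirani. Linear smoothers and additive models. *Ann. Statist.*, 17, 1989.

U. Chitra et al. Mapping the topography of spatial gene expression with interpretable deep learning. *Nature Methods*, 22, 2025a.

U. Chitra, S. Dan, F. Krienen, and B. Raphael. GASTON-Mix. *Bioinformatics*, 41, 2025b.

P. Griffiths. Variations on a theorem of Abel. *Invent. Math.*, 35, 1976.

D. Hilbert. Mathematical problems. *Bull. Amer. Math. Soc.*, 8, 1902.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

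C. Ma, U. Chitra, S. Zhang, and B. Raphael. Belayer. *Cell Systems*, 13, 2022.

J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015. arXiv:1107.0595.

R. Rado. A theorem on independence relations. *Quart. J. Math.*, 13, 1942.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys*, 22, 1967.

M. Yuan. On the identifiability of additive index models. *Statistica Sinica*, 21, 2011.

*Global identifiability of shallow Kolmogorov–Arnold networks.* arXiv:2612.09318, 2026.

*Are feature discovery algorithms geometrically biased?* arXiv:2612.35140, 2026.

*Uniqueness of shallow Kolmogorov–Arnold networks: sparse nodes, few inputs, and exact reconstruction.* arXiv:2612.38050, 2026.

# A PROOFS AND SUPPORTING RESULTS

Sections A.1–A.3 state the supporting results. The remaining sections prove them and the main theorems.

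## A.1 Generic and separated models

**Lemma 5** (Genericity)**.** *Let $p\ge K+1$.*

*(a) Add independent Gaussian fields with squared-exponential covariance to every depth and every profile coordinate of a $C^\infty$ model. The result is almost surely generic.*

*(b) Assumptions 1 and 2 hold on every sufficiently small disc centered at a generic point.*

## A.2 Formal rigidity

Let $\mathbb F$ be a field of characteristic zero. Take series without constant terms $d,\tilde d\in\mathbb F[[x,y]]^K$ and $m_k,\tilde m_k\in\mathbb F[[t]]^{K+1}$ for $k\le K$. Put

$$\Phi(t_1,\dots,t_K)=\sum_km_k(t_k),\qquad \tilde\Phi(t_1,\dots,t_K)=\sum_k\tilde m_k(t_k).$$

Let $\Phi_0,\tilde\Phi_0$ denote their first $K$ coordinates, and let $\Delta=\det D\tilde\Phi_0$.

**Proposition 6** (Formal rigidity)**.** *Suppose that the positive-order coefficients of $d$ and the $m_k$ are algebraically independent over $\mathbb Q$, and that $\Phi(d)=\tilde\Phi(\tilde d)$.*

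*(a) The series $\Delta(\tilde d)$ is nonzero.*

*(b) If $\Delta(0)\ne0$, each $m_k'(0)$ is parallel to some $\tilde m_l'(0)$.*

## A.3 Relations among contour functions

Let $U\subset\mathbb R^2$ be open and connected. Let $u_1,\dots,u_M\in C^1(U)$, $M\ge2$, have pairwise independent gradients everywhere. A function is *$u_i$-adapted* if it is locally a continuous function of $u_i$. For continuous matrix functions $A_i$ with a common number of rows, consider the condition:

**(N)** For each $i$, no nonzero vector $v$ satisfies $A_i(s)v=0$ along an arc of a contour of $u_i$.

**Lemma 7** (Regularity and compactness)**.** *Assume (N).*

*(a) If $\sum_iA_if_i(u_i)=0$ almost everywhere with locally integrable $f_i$, then each $f_i$ has a continuous version on $u_i(U)$. This version is $C^q$ if all $A_i\in C^q$ and all $u_i\in C^{q+1}$.*

*(b) Let $u_i^n\to u_i$ in $C^1_{\rm loc}$, and let continuous $A_i^n\to A_i$ locally uniformly. Let $F_i^n$ be $u_i^n$-adapted and uniformly bounded on one disc, with $\sum_iA_i^nF_i^n\to0$ locally uniformly. Then a subsequence converges locally uniformly on $U$ to $u_i$-adapted functions with $\sum_iA_iF_i=0$. The sequences need only be defined on each compact set for large $n$.*

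The next statement is Bol's bound in the form needed here, with some foliations counted twice. Fix $s_0\in U$ and $S\subset\{1,\dots,M\}$. For $i\in S$, let $e_i\in C^1(U)$ vanish at $s_0$, with $\nabla e_i$ everywhere independent of $\nabla u_i$. A *relation* is a family of scalar $u_i$-adapted functions $F_i$, $G_i$ satisfying

$$\sum_{i\le M}F_i+\sum_{i\in S}e_iG_i=0,\qquad F_i(s_0)=0. \tag{4}$$

**Proposition 8** (Rank bound)**.** *The space of relations has dimension at most $\binom{M+|S|-1}{2}$.*

**Proposition 9** (Linearized rigidity)**.** *For the reference model of Theorem 3, suppose that the fields*

$$W_k=m_k'(d_k)\,e_k+\mu_k(d_k)$$

*sum to zero. Here $e_k:\Omega\to\mathbb R$ and $\mu_k:d_k(\Omega)\to\mathbb R^p$ are $C^\infty$ in case (G) and $C^1$ in case (R). Then every $W_k$ is constant.*

## A.4 Proof of the genericity lemma

(a) Finitely many distinct derivatives of such a Gaussian field at one point have a joint density, because the spectral density is positive. Conditioning on the depths shows that any finite set of the relevant Taylor coefficients has a joint density. There are countably many rational points and rational polynomials, so almost surely every rational point is generic.

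Bulinskaya's lemma states that a $C^1$ Gaussian field from a planar open set to $\mathbb R^q$, $q>2$, with nondegenerate one-point laws almost surely has no zero (Azaïs & Wschebor, 2009, Chapter 6). Hence $(\nabla d_j,\nabla d_k)$ never vanishes for $j\neq k$. Given the depths, apply the lemma to $(Dz_j-Dz_k)\nabla d_j\in\mathbb R^p$ on $\{\nabla d_j\ne0\}$, and then exchange $j$ and $k$. This gives $Dz_j\ne Dz_k$ everywhere.

(b) Near a generic point, the gradients are pairwise independent. Contours have bounded curvature there, so they meet small discs in connected sets. The vectors $m_j'(d_j)$ remain independent after truncation to $K+1$ coordinates. Truncation is therefore injective on their span, and we may assume $p=K+1$.

Let $\nu(s)$ be their cross product, and let $X=(\partial_yd_k)\partial_x-(\partial_xd_k)\partial_y$. Independence of $\nu,X\nu,\dots,X^{K-1}\nu$ is witnessed by a minor, which is a rational polynomial in the Taylor coefficients. Some such polynomial is nonzero. Indeed, take $d_k=y$, $m_k'=\mathbf e_{K+1}$, the other depths equal to $x$, and the other tangents equal to $\mathbf e_{i+1}-t^i\mathbf e_1$ for $1\le i<K$. Then $\nu=\pm(1,x,\dots,x^{K-1},0)$.

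These $K$ vectors are therefore independent near a generic point. A vector lying in the span along a contour arc of $d_k$ is orthogonal to all of them. So is $m_k'(t)$, and the two are parallel. □

## A.5 Proof of the formal-rigidity proposition

For a finite tuple of series, let $\tau_r$ be the transcendence degree over $\mathbb Q$ of its coefficients of degree at most $r$. Call the tuple *thin* if $\tau_r=O(r)$. Univariate series are thin. Sums, products, derivatives, compositions and compositional inverses preserve thinness, since coefficients through order $r$ are rational functions of input coefficients through order $r+1$.

Call $u\in\mathbb F[[x,y]]^K$, with $u(0)=0$, *full* if $\tau_r(u)\ge Kr^2/2-O(r)$. The tuple $d$ is full.

**Step 1: a thin series vanishing on a full tuple is zero.** Suppose that $G\ne0$ is thin and $G(u)=0$. Some iterated derivative of $G$ has a nonzero constant term. Replacing $G$ by an intermediate derivative, we may assume that $G(u)=0$ and $\partial_kG(u)\ne0$ for some $k$. Let $g$ be the lowest homogeneous part of $\partial_kG(u)$, and let $v$ be its degree.

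For $j>v$, obtain $u^{<j}$ from $u$ by deleting the terms of degree at least $j$ from $u_k$. In the Taylor expansion of $G(u^{<j})$ about $u$, the remainder has order at least $2j>j+v$. Writing $[\cdot]_j$ for homogeneous parts, we get

$$[G(u^{<j})]_{j+v}=-g\,[u_k]_j .$$

Thus $[u_k]_j$ is rationally determined by $g$, the lower parts of $u_k$, and the coefficients of $G$ and of the other $u_i$ through order $j+v$. Induction gives $\tau_r(u)\le(K-1)r^2/2+O(r)$, so $u$ is not full.

**Step 2: the hypersurfaces agree.** Algebraic independence makes $\Phi_0$ invertible. The series $\psi=\Phi_0^{-1}\circ\tilde\Phi_0$ is thin and $d=\psi(\tilde d)$, so $\tilde d$ is full. The thin series $\Phi\circ\psi-\tilde\Phi$ vanishes at $\tilde d$. Step 1 yields

$$\Phi\circ\psi=\tilde\Phi. \tag{5}$$

Suppose that $\Delta(\tilde d)=0$. Step 1 gives $\Delta=0$. Let $V_l\subset\mathbb F^K$ be the span of the coefficient vectors of the first $K$ coordinates of $\tilde m_l$. Expanding $\Delta$ shows that no choice of one vector from each $V_l$ is independent. By Rado's theorem (1942), this happens only if $\dim\sum_{l\in S}V_l<|S|$ for some $S$.

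The programs indexed by $S$ therefore contribute to $\tilde\Phi_0(\tilde d)$ through at most $|S|-1$ scalar bivariate series. Consequently $d=\Phi_0^{-1}(\tilde\Phi_0(\tilde d))$ is determined by thin series and at most $K-1$ bivariate series. This contradicts fullness and proves (a).

**Step 3: a moment identity.** Let $\nu_0\ne0$ annihilate all $m_k'(0)$. Algebraic independence gives $\nu_0\cdot m_k''(0)\ne0$. Choose $\xi,\eta$ so that $\nu_0,\xi,\eta$ are independent, and put $\nu=\nu_0+a\xi+b\eta$.

Consider a formal curve $c$ with $\nu_0\cdot c'(0)=0$, $\nu_0\cdot c''(0)\ne0$ and $\eta\cdot c'(0)\ne0$. The equation $\nu\cdot c'(t)=0$ has a unique solution $t_c(a,b)$ without constant term. Define

$$H_c=\nu\cdot c(t_c),\qquad y_c=\frac{\xi\cdot c'(t_c)}{\eta\cdot c'(t_c)},\qquad w_c=\partial_b^2H_c=\big(\eta\cdot c'(t_c)\big)\,\partial_bt_c .$$

Implicit differentiation gives $\partial_bt_c=-\eta\cdot c'/\nu\cdot c''$ and $\partial_at_c=y_c\partial_bt_c$. In particular, $w_c\ne0$. For every univariate series $f$, we have $\partial_a[f(t_c)\partial_bt_c]=\partial_b[f(t_c)\partial_at_c]$. Hence $\partial_a(w_cy_c^j)=\partial_b(w_cy_c^{j+1})$, and

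$$\partial_b^j(w_cy_c^j)=\partial_a^j\partial_b^2H_c\qquad(j\ge0). \tag{6}$$

**Step 4: two algebraic facts.**

(i) *If a rational function $\mathcal R(T)$ over $\mathbb F((b))$ has expansion $\sum_{j\ge0}M_jT^{-j-1}$ with all $M_j\in\mathbb F[b]$, then its poles are algebraic over $\mathbb F(b)$.* The $M_j$ satisfy a nonzero linear recurrence. Its coefficients solve a linear system over $\mathbb F(b)$, so they can be chosen in that field. Thus a nonzero polynomial over $\mathbb F(b)$ clears the denominator of $\mathcal R$.

(ii) *The series $y_{m_k}(0,b)$ is transcendental over $\mathbb F(b)$.* Otherwise, substitute the inverse series $b=-\nu_0\cdot m_k'(t)/\eta\cdot m_k'(t)$ into an algebraic equation for it. Since $\nu_0,\xi,\eta$ are independent, this gives a nonzero polynomial relation among the coordinates of $m_k'(t)$. A finite set of monomials in these coordinates is then linearly dependent over $\mathbb F$. However, these monomials are independent for the curve $(e^{\lambda_1t},\dots,e^{\lambda_{K+1}t})$ with $\mathbb Q$-independent $\lambda_i$. Some maximal minor of their coefficient matrix is therefore a nonzero rational polynomial in the Taylor coefficients. It cannot vanish for $m_k$.

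**Step 5: the tangents agree.** Assume $\Delta(0)\ne0$, so that $\psi$ is invertible. By (5), $\nu_0\cdot\tilde\Phi$ has a nondegenerate critical point at $0$. Its Hessian is diagonal, so $\nu_0\cdot\tilde m_l'(0)=0$ and $\nu_0\cdot\tilde m_l''(0)\ne0$ for all $l$.

Suppose that $m_k'(0)$ is parallel to no $\tilde m_l'(0)$. Choose $\eta$ not orthogonal to any of the $2K$ tangents. Then choose $\xi$ so that $y_{m_k}(0,0)$ differs from the other $2K-1$ values. These choices exclude only finitely many proper subspaces.

By (5), $\psi$ carries the critical point of $\nu\cdot\tilde\Phi$ to that of $\nu\cdot\Phi$. Hence $\sum_iH_{m_i}=\sum_lH_{\tilde m_l}$. By (6), at $a=0$ every expansion coefficient of

$$\sum_i\frac{w_{m_i}}{T-y_{m_i}}-\sum_l\frac{w_{\tilde m_l}}{T-y_{\tilde m_l}}$$

is a polynomial in $b$. This function has a pole at $y_{m_k}$, contradicting (i) and (ii). This proves (b). □

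## A.6 Proof of Theorem 1

**Reduction to finite order.** Regard all Taylor coefficients as constant symbols in the first-order theory of fields of characteristic zero. The hypotheses of Proposition 6 are countably many polynomial equations and inequations over $\mathbb Z$. The negation of (a) adds countably many equations. The negation of (b) adds one sentence.

Each of the two resulting systems has no model. By the compactness theorem of first-order logic, each has a finite inconsistent subsystem. Choose $r_K\ge2$ larger than every order occurring in these subsystems. It depends only on $K$.

**Identification.** Pad a $C^{r_K}$ competitor with zero programs if $L<K$. Use features $1,\dots,K$ and any one further feature. Let $\delta(s)$ be the determinant of the first $K$ coordinates of the vectors $\tilde m_l'(\tilde d_l(s))$. At each generic point, the finite form of (a) shows that $\delta$ has a nonzero Taylor coefficient. Thus $\delta\ne0$ on a dense open set. In particular, no padding occurred.

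At a generic point of this set, the finite form of (b) gives a permutation $\pi$ with $\tilde m_{\pi(k)}'$ parallel to $m_k'$. The first $K$ features already determine $\pi$. In the identity

$$\sum_k(Dz_k-D\tilde z_{\pi(k)})=0,$$

the $k$th term has range in $\mathbb Rm_k'$. These lines are independent, so every term vanishes. Varying the additional feature gives this conclusion in all $p$ coordinates.

The closed sets $\{s:D\tilde z_{\pi(k)}(s)=Dz_k(s)\text{ for all }k\}$ therefore cover $\Omega$. They are disjoint because the $Dz_k$ are pairwise distinct. By connectedness, one of them is $\Omega$. This proves the first claim.

It follows that $\nabla\tilde d_{\pi(k)}$ is parallel to $\nabla d_k$ at generic points, and hence everywhere. Under Assumption 1, $\tilde d_{\pi(k)}$ is constant on each contour of $d_k$, so it equals $h_k\circ d_k$. Restriction to transverse segments shows that $h_k\in C^1$, and regularity gives $h_k'\ne0$.

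**Failure for $p\le K$.** Append features, if necessary, so that $p=K$ and the $m_k'$ are independent at the generic point $s_0$. Then $Dz(s_0)$ has rank two. For any invertible matrix $B$, the depths $\tilde d=B^{-1}z$ and profiles $\tilde m_k(t)=tB\mathbf e_k$ reproduce $z$. The matrix $B^{-1}Dz(s_0)$ can be any $K\times2$ matrix of rank two. Discard the appended features. □

## A.7 Proof of the regularity and compactness lemma

**An averaging formula.** Fix $i$ and a point. Choose a linear function $x$ such that $(u_i,x)$ is a local chart. Let $\gamma(t,x)$ be its inverse on a small closed rectangle $I\times I'$. Take a smooth nonzero $\chi\ge0$ supported in the interior of $I'$. By (N), the matrix

$$\Gamma(t)=\int\chi(x)\,(A_i^\top A_i)(\gamma(t,x))\,dx$$

is positive definite.

Suppose that $\sum_jA_jf_j(u_j)=g$. Multiply by $\chi A_i^\top$ and integrate in $x$. For $j\ne i$, transversality allows the substitution $y=u_j(\gamma(t,x))$. This gives

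$$\Gamma(t)f_i(t)=\int\chi(x)\,(A_i^\top g)(\gamma(t,x))\,dx-\sum_{j\ne i}\int k_j(t,y)f_j(y)\,dy, \tag{7}$$

where $k_j=\chi A_i^\top A_j/|\partial_xy|$, extended by zero. This kernel is continuous and compactly supported in $y$. Under the extra hypotheses of (a), both $k_j$ and $\Gamma$ are $C^q$. With $g=0$, Fubini's theorem gives (7) for almost every $t$, and (a) follows.

In (b), the inverse charts exist on a fixed small rectangle for large $n$ and converge in $C^1$. There we can write $F_j^n=f_j^n(u_j^n)$ for every $j$. Formula (7) holds, with $\Gamma^n\to\Gamma$ and $k_j^n\to k_j$ uniformly.

**Propagation of bounds.** Let $O$ be the set of points near which all $F_i^n$ are bounded uniformly for large $n$. It is open and nonempty. If $O\ne U$, some open disc contained in $O$ has a boundary point $s\in U\setminus O$. At most one of the $M$ contours through $s$ is tangent to the boundary circle.

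For each other index $j$, the contour enters $O$ inside the chart at $s$, at a point $\gamma(t_0,x_1)$. Hence $f_j^n(t)=F_j^n(\gamma^n(t,x_1))$ is uniformly bounded near $t_0$, and so $F_j^n$ is uniformly bounded near $s$. Formula (7), on a smaller rectangle, bounds the remaining function. Thus $s\in O$, a contradiction.

**Convergence.** All $F_i^n$ are now locally uniformly bounded. Formula (7) expresses $f_i^n$ as an equicontinuous bounded sequence plus a term tending uniformly to zero. Arzelà–Ascoli and a diagonal argument prove (b). □

## A.8 Proof of the rank bound

Put $\kappa=M+|S|$.

**Linear case.** Suppose that all $u_i,e_i$ are linear forms on a disc centered at $s_0=0$. Write $F_i=f_i(u_i)$ and $G_i=g_i(u_i)$, with $g_i=0$ for $i\notin S$. Let $\partial_j$ differentiate along $\ker u_j$. Applying $\prod_{j\ne i}\partial_j^2$ to (4), in the sense of distributions, gives

$$f_i^{(2M-2)}(u_i)+e_i\,g_i^{(2M-2)}(u_i)+c\,g_i^{(2M-3)}(u_i)=0$$

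for a constant $c$. Since $e_i$ and $u_i$ are independent coordinates, $g_i$ is a polynomial, and then so is $f_i$.

In degree $j\ge1$, a relation is a linear dependence among the $\kappa$ forms $u_i^j$ and $e_iu_i^{j-1}$. Under the apolar pairing, their annihilator consists of the binary forms of degree $j$ that vanish at each $u_i$, doubly for $i\in S$. The forms thus span $\min(\kappa,j+1)$ dimensions. The space of relations has dimension

$$\sum_{j\ge1}(\kappa-j-1)_+=\binom{\kappa-1}2 .$$

**General case.** Condition (N) holds with $A_i=(1,e_i)$ for $i\in S$ and $A_i=1$ otherwise. A relation vanishing on a disc vanishes everywhere: apply Lemma 7(b) to its multiples by $n=1,2,\dots$.

Take a $q$-dimensional space of relations and radii $\rho_n\to0$. On the unit disc, define

$$u_i^n(x)=\frac{u_i(s_0+\rho_nx)-u_i(s_0)}{\rho_n},\qquad e_i^n(x)=\frac{e_i(s_0+\rho_nx)}{\rho_n}.$$

These converge in $C^1$ to linear forms. The families $(F_i,\rho_nG_i)(s_0+\rho_nx)$ form a $q$-dimensional space of relations for the rescaled functions. By the preceding paragraph, the supremum on the closed disc of radius $1/2$ is a norm on this space.

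By Riesz's lemma, choose $q$ unit elements, each at distance at least $1/2$ from the span of its predecessors. Lemma 7(b) gives limits with the same property. They are independent relations for the linear forms, so $q\le\binom{\kappa-1}2$. □

## A.9 Proof of Theorem 2

**Uniqueness.** Suppose that at some point $\nabla d_k$ is parallel to no $\nabla\tilde d_l$. This persists on a disc. Pass to a smaller disc on which the Jacobian determinant of each pair among the $K+L$ depths vanishes either identically or nowhere. After shrinking again, depths with parallel gradients are $C^1$ reparameterizations of one another.

Merging their terms in $z-\tilde z=0$ gives

$$\sum_{i\le M}f_i(u_i)=0,\qquad M\le K+L,$$

with pairwise transverse $u_i$, where $u_1=d_k$ and $f_1=m_k$. By Lemma 7(a), we may take the $f_i$ continuous. Each $v\in\mathbb R^p$ gives a relation $F_i=v\cdot[f_i(u_i)-f_i(u_i(s_0))]$ with $S=\varnothing$. The linear map $v\mapsto F_1$ has rank at least $\operatorname{rk}m_k$. Proposition 8 now contradicts (2).

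The true axes are distinct, so $L\ge K$. If $L=K$, each point has a unique matching permutation. The set on which a given permutation works is closed, so one permutation works throughout $\Omega$. The functions $h_k$ are obtained as in Section A.6.

**Sharpness.** We use an elementary instance of Abel's theorem. Let $M=K+L$ and $Q(t)=\prod_{i=1}^M(t-i)$. For $(a,b)$ in a small disc about the origin, $Q(t)-at-b$ has simple real analytic roots $u_1,\dots,u_M$, with

$$\nabla u_i=\frac{(u_i,1)}{Q'(u_i)-a}.$$

Their contours are chords of the disc and are pairwise transverse.

Let $m$ have coordinates $\int_0^t x^jQ(x)^l\,dx$ for $j,l\ge0$ and $j+l\le M-3$. These polynomials have distinct positive degrees, so $m$ has local rank $\binom{M-1}2$. Since $Q(u_i)=au_i+b$, the corresponding coordinate of $\sum_im(u_i)$ has gradient

$$\sum_{i=1}^M\frac{u_i^j(au_i+b)^l\,(u_i,1)}{Q'(u_i)-a}=0 .$$

The sum vanishes by Lagrange interpolation, because each numerator has degree at most $M-2$ in $u_i$. Hence

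$$\sum_{i\le K}m(u_i)=\text{const}-\sum_{i>K}m(u_i).$$

These two decompositions share no axis. □

## A.10 Proof of the linearized-rigidity proposition

At any chosen point $s_0$, we may replace $e_k$ by $e_k-e_k(s_0)$ and $\mu_k$ by $\mu_k+e_k(s_0)m_k'-W_k(s_0)$. This changes the $W_k$ by constants summing to zero. It makes both $e_k$ and $\mu_k(d_k)$ vanish at $s_0$.

**Case (R).** Suppose that $\nabla e_k$ and $\nabla d_k$ are independent somewhere. Choose a disc there on which, for each $j$, the pair $\nabla e_j,\nabla d_j$ is independent everywhere or nowhere. Let $S\ni k$ be the set of indices of the first kind, and normalize at the center.

Each $v\in\mathbb R^p$ gives a relation (4). For $j\in S$, take $F_j=v\cdot\mu_j(d_j)$ and $G_j=v\cdot m_j'(d_j)$. For $j\notin S$, take $F_j=v\cdot W_j$. The map $v\mapsto G_k$ has rank at least $\operatorname{rk}m_k>\binom{2K-1}2$, contradicting Proposition 8.

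Thus every $e_k$, and hence every $W_k$, is a function of $d_k$. Absence of concurvity makes the $W_k$ constant.

**Case (G).** Normalize at a generic point $s_0$, select any $K+1$ features, and pass to Taylor series. The thin series

$$G(t)=\det\Big[m_1'(t_1),\dots,m_K'(t_K),\ \sum_k\mu_k(t_k)\Big]$$

vanishes at $d$. By Step 1 of Section A.5, $G=0$. In the notation of Step 3, its linear terms and its value at $(t_{m_k}(a,b))_k$ give

$$\nu_0\cdot\mu_k'(0)=0\quad(k\le K),\qquad\sum_k\nu\cdot\mu_k(t_{m_k})=0. \tag{8}$$

Choose $\eta,\xi$ as in Step 3, with the values $y_{m_k}(0,0)$ distinct. The derivation of (6) applies to $c=m_k+\varepsilon\mu_k$, with $\varepsilon$ a third formal variable. Let a dot denote $\partial_\varepsilon$ at $0$. Since $t_c$ is a critical point, $\dot H_k=\nu\cdot\mu_k(t_{m_k})$, and these sum to zero by (8). Differentiating (6) shows that, at $a=0$, all expansion coefficients of

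$$\sum_k\Big[\frac{\dot w_k}{T-y_k}+\frac{w_k\dot y_k}{(T-y_k)^2}\Big]$$

are polynomials in $b$. By Step 4, no $y_k$ is a pole. Hence $\dot y_k(0,0)=0$.

The first part of (8) gives $\dot t_c(0,0)=0$. The equation $\dot y_k(0,0)=0$ therefore reads

$$\xi\cdot\big[(\eta\cdot m_k'(0))\,\mu_k'(0)-(\eta\cdot\mu_k'(0))\,m_k'(0)\big]=0 .$$

It holds for a dense set of $\xi$, so $\mu_k'(0)\in\mathbb Rm_k'(0)$. Thus $DW_k(s_0)$ has range in $\mathbb Rm_k'(0)$. These matrices sum to zero and the lines are independent, so each matrix vanishes. Generic points are dense and the features were arbitrary, so every $W_k$ is constant. □

## A.11 Proof of Theorem 3

Enlarge $E$ so that it contains a disc, and fix $s_0\in E$. Let $E_n\supset E$ be increasing compact sets whose interiors exhaust $\Omega$. If the theorem fails, there are $\theta^n,\bar\theta^n\in\mathcal M_\beta(R)$ whose fields $z^n,\bar z^n$ lie within $1/n$ of $z$ on $E_n$, with

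$$\ell_E(\theta^n,\bar\theta^n)>n\epsilon_n,\qquad\epsilon_n=\|z^n-\bar z^n\|_{E_n}. \tag{9}$$

**Alignment.** We describe the operations for $\theta^n$ and apply them to both sequences. A subsequence converges in $C^r_{\rm loc}$, where $r=r_K$ in case (G) and $r=1$ in case (R). Its limit is a competitor with regular depths. Apply Theorem 1, or Theorem 2 together with absence of concurvity. After a permutation, the limiting depths are $h_k\circ d_k$, and the limiting programs differ from the $z_k$ by constants.

Translate the profiles so that $z_k^n(s_0)=z_k(s_0)$. Now $m_k^n\circ h_k\to m_k$ in $C^1_{\rm loc}$, and $\|z^n-\bar z^n\|_{E_n}\le2\epsilon_n$. Consider the equation

$$m_k'(t)\cdot\big(m_k^n(\tau)-m_k(t)\big)=0 .$$

Its left side converges in $C^1_{\rm loc}$. The limit vanishes at $\tau=h_k(t)$, with $\tau$-derivative $\|m_k'(t)\|^2/h_k'(t)\ne0$. The implicit function theorem gives locally unique solutions $\tau=h_k^n(t)$, converging to $h_k$ in $C^1$ on compact subintervals of $d_k(\Omega)$.

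Replace $(d_k^n,m_k^n)$ by $((h_k^n)^{-1}\circ d_k^n,\ m_k^n\circ h_k^n)$. These functions are defined on each compact set for large $n$. They converge to $(d_k,m_k)$ in $C^1_{\rm loc}$ and satisfy

$$m_k^n-m_k\perp m_k',\qquad d_k^n(s_0)=d_k(s_0),$$

the last identity following from local uniqueness. The reparameterizations are strictly monotone and locally uniformly Lipschitz. To contradict (9), it suffices to bound $d_k^n-\bar d_k^n$ and $z_k^n-\bar z_k^n$ by $C\epsilon_n$ on $E$.

**Elimination of the depth errors.** Put $e_k^n=d_k^n-\bar d_k^n$ and $\mu_k^n=m_k^n-\bar m_k^n$. Then

$$z_k^n-\bar z_k^n=b_k^ne_k^n+\mu_k^n(d_k^n),\qquad b_k^n=\int_0^1(\bar m_k^n)'(\bar d_k^n+ve_k^n)\,dv . \tag{10}$$

The $b_k^n$ converge locally uniformly to the independent vectors $m_k'(d_k)$. Let $\lambda_n=\max_k\|\mu_k^n(d_k^n)\|_E$. Summing (10) over $k$ gives $\|e_k^n\|_E\le C(\epsilon_n+\lambda_n)$. It remains to prove $\lambda_n\le C\epsilon_n$ for large $n$.

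Suppose instead that $\lambda_n>0$ and $\epsilon_n/\lambda_n\to0$ along a subsequence. Let $P^n(s)$ project onto the orthogonal complement of the $b_k^n(s)$, and let $P$ be its limit. Let $N_k(t)$ be an orthonormal frame of $m_k'(t)^\perp$, as smooth as $m_k'$. Write $\mu_k^n=\lambda_nN_kf_k^n$. By (10),

$$\sum_kP^nN_k(d_k^n)\,f_k^n(d_k^n)=\lambda_n^{-1}P^n(z^n-\bar z^n)\to0$$

locally uniformly.

**Passage to the limit.** Assumption 2 gives (N) for $A_k=PN_k(d_k)$. Lemma 7(b) and connectedness of contours yield limits $\mu_k=N_kf_k$ with

$$P\sum_k\mu_k(d_k)=0,\qquad\max_k\|\mu_k(d_k)\|_E=1,\qquad\mu_k(d_k(s_0))=0 .$$

By Lemma 7(a), the $\mu_k$ are $C^\infty$ in case (G) and $C^1$ in case (R). The first identity defines equally smooth functions $e_k$ such that the fields $W_k=m_k'(d_k)e_k+\mu_k(d_k)$ sum to zero. The third identity gives $e_k(s_0)=0$ and $W_k(s_0)=0$.

Proposition 9 now gives $W_k\equiv0$. Since $\mu_k\perp m_k'$, every $\mu_k$ vanishes. This contradicts the second identity. □

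## A.12 Proof of the minimax corollary

**Upper bound.** The fields of $\mathcal M_\beta(R)$ are uniformly $C^\beta$ near $E'$. For such a class, local polynomial regression gives $\hat z$ with $\|\hat z-z_\theta\|_{E'}\le C_1\delta_N$, with probability tending to one uniformly in $\theta$ (Stone, 1982).

Choose $\hat\theta\in\mathcal M_\beta(R)$ minimizing $\|z_{\hat\theta}-\hat z\|_{E'}$ to within $\delta_N$. On the preceding event, $\|z_{\hat\theta}-z_\theta\|_{E'}\le(2C_1+1)\delta_N$. For large $N$, both fields lie within $\epsilon_0$ of $z$, and (3) applies.

**Lower bound.** Put $h=(\log N/N)^{1/(2\beta+2)}$. Let $\chi$ be smooth and supported in the unit disc, with $\chi(0)=1$. In a closed disc inside the interior of $E$, choose $J\asymp h^{-2}$ points $x_j$ separated by $3h$. Change only the first reference depth:

$$d_1^{(j)}(s)=d_1(s)+ah^\beta\chi\big((s-x_j)/h\big).$$

For small fixed $a>0$ and large $N$, these models lie in $\Theta$. Their Kullback–Leibler divergences from the reference model are at most $CNa^2h^{2\beta+2}=Ca^2\log N$. By Fano's inequality, any guess of a uniformly random $j$ is correct with probability at most $C_2a^2+o(1)$.

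For $j\ne j'$, the contour $\{d_1=d_1(x_j)+ah^\beta/2\}$ contains an arc in $E$ of diameter bounded below. It therefore has a point $s$ outside both bumps. The depths $d_1^{(j)}$ and $d_1^{(j')}$ order $x_j$ and $s$ oppositely, each with gap $ah^\beta/2$.

Consequently, one estimated depth with one direction of monotonicity has error below $ah^\beta/4$ for at most one $j$. An estimate of all $K$ depths is thus compatible with at most $2K$ indices. Guessing uniformly among them shows that its average probability of error below $ah^\beta/4$ is at most $2KC_2a^2+o(1)$. This is below $1/2$ for small $a$, and $h^\beta=\delta_N$. □
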